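Claude

*Autonomous unpublished manuscript*

UDC 519.21

# A SHORT PROOF OF LARGE DEVIATION BOUNDS FOR EMPIRICAL ESTIMATES UNDER HYPERMIXING

> We give a short self-contained proof of the Knopov–Kasitskaya upper bounds for large deviations in stochastic optimization on a compact set $X$. The observations are strictly stationary and satisfy the first hypermixing hypothesis, and the centered criterion takes values in a convex compact subset of $C(X)$. The bounds concern the empirical minimal value and, when a condition function exists, the empirical minimizers on the ball where it applies. The main step, the existence of the limiting logarithmic moment generating function, is reduced to one chain of inequalities with no error terms.

*AMS Mathematics Subject Classification.* 60F10, 90C15.

*Key words and phrases.* Hypermixing, large deviation upper bound, stochastic optimization, method of empirical means.

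Let $\{\xi_i,\ i\in\mathbb Z\}$ be a strictly stationary sequence with values in a measurable space $(Y,\Im)$, and let $X$ be a compact subset of a Banach space. Let $f:X\times Y\to\mathbb R$ be continuous in $x$ and measurable in $y$, with $E\max_{x\in X}|f(x,\xi_0)|<\infty$. The problem of minimizing

$$F(x)=Ef(x,\xi_0),\qquad x\in X, \tag{1}$$

is approximated by that of minimizing

$$F_n(x)=\frac1n\sum_{k=1}^n f(x,\xi_k),\qquad x\in X. \tag{2}$$

As in [1], all the functions $f(\cdot,y)-F$, $y\in Y$, are supposed to lie in one convex compact subset $K$ of the space $C(X)$ with the maximum norm. In particular, $F$ is continuous and has a minimum point $x^*$.

Under a hypermixing hypothesis, Knopov and Kasitskaya [1, Theorems 3 and 4] bounded the probabilities of large errors in this approximation; see [2] for later work. Our purpose is to prove both theorems in full by a simpler argument, using no result of large deviation theory or of perturbation theory.

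Most of the proof in [1] is spent on the existence of a limit. A sum is split there into blocks, gaps and a remainder. The gaps, the remainder, the mixing exponent and the change of block length each produce an error term, and these terms are estimated and removed in turn. We work instead with a product of factors from $(0,1]$. Omitting factors can only increase such a product, and raising it to a power $\alpha\ge1$ can only decrease it. Hence none of the four errors arises.

This use of a routine normalization is the only point at which we depart from known ideas. The comparison of a long interval with separated blocks is taken from [1] and goes back to Fekete's subadditivity lemma (for a version with gaps, see [3, Lemma 2.1]). The covering argument in Theorem 1 is the standard one for compact sets [4, 5], and the two deterministic inequalities in the proof of Theorem 2 are those of [6]. All of these are proved below.

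We need two definitions.

**Definition 1.** [6]. Let $\rho>0$ and $B=\{x\in X:\|x-x^*\|\le\rho\}$. A nondecreasing function $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ is a *condition function* for $F$ at $x^*$, with constant $\rho$, if

$$F(x)\ge F(x^*)+\psi(\|x-x^*\|),\qquad x\in B.$$

**Definition 2.** [7, 4]. Real random variables $\eta_1,\dots,\eta_p$ are *$l$-measurably separated* if each $\eta_j$ is measurable with respect to $\sigma(\xi_i,\ m_j\le i\le k_j)$, where $m_j\le k_j$ and $m_{j+1}-k_j\ge l$. The sequence $\{\xi_i\}$ satisfies the *first hypermixing hypothesis* if there are an integer $l_0\ge0$ and numbers $\alpha(l)\ge1$, $l>l_0$, such that $\alpha(l)\to1$ as $l\to\infty$ and

$$E|\eta_1\cdots\eta_p|\le\prod_{j=1}^p\left(E|\eta_j|^{\alpha(l)}\right)^{1/\alpha(l)} \tag{H-1}$$

for all $p\ge2$, $l>l_0$ and all $l$-measurably separated $\eta_1,\dots,\eta_p$.

Write $M(X)$ for the space of finite signed Borel measures on $X$, and put $\langle z,Q\rangle=\int_X z\,dQ$ for $z\in C(X)$, $Q\in M(X)$.

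**Theorem 1.** *Let $\{\zeta_i,\ i\in\mathbb Z\}$ be a strictly stationary sequence that satisfies (H-1) and takes values in a convex compact set $K\subset C(X)$. Put $Z_n=\frac1n\sum_{i=1}^n\zeta_i$. Then the finite limit*

$$\Lambda(Q)=\lim_{n\to\infty}\frac1n\ln E\,e^{n\langle Z_n,Q\rangle} \tag{3}$$

*exists for every $Q\in M(X)$. The function*

$$I(z)=\sup\{\langle z,Q\rangle-\Lambda(Q),\ Q\in M(X)\}$$

*is nonnegative, convex and lower semicontinuous, and for every closed $A\subset K$*

$$\limsup_{n\to\infty}\frac1n\ln P\{Z_n\in A\}\le-\inf_{A}I. \tag{4}$$

*Proof.* Fix $Q$, let $b=\max_{z\in K}|\langle z,Q\rangle|$, and put

$$w_i=e^{\langle\zeta_i,Q\rangle-b}\in(0,1],\qquad u_n=\frac1n\ln E(w_1\cdots w_n)\in[-2b,0].$$

The expression under the limit in (3) equals $u_n+b$, so we must show that $u_n$ converges.

Take $m\ge1$, $l>l_0$, $n\ge 2(m+l)$ and $p=\lfloor n/(m+l)\rfloor$. The block products

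$$\eta_j=\prod_{i=1}^m w_{(j-1)(m+l)+i},\qquad j=1,\dots,p,$$

are $l$-measurably separated, and $E\eta_j=e^{mu_m}$ by stationarity. Since $0<w_i\le1$, we have $w_1\cdots w_n\le\eta_1\cdots\eta_p$ and $\eta_j^{\alpha(l)}\le\eta_j$. Thus (H-1) gives

$$e^{nu_n}\le E(\eta_1\cdots\eta_p)\le\prod_{j=1}^p(E\eta_j)^{1/\alpha(l)}=e^{pmu_m/\alpha(l)}.$$

As $p/n\to1/(m+l)$, it follows that

$$\limsup_{n\to\infty}u_n\le\frac{m}{(m+l)\,\alpha(l)}\,u_m .$$

For $l=\lfloor\sqrt m\rfloor$ the coefficient of $u_m$ tends to $1$ as $m\to\infty$. Hence $\limsup u_n\le\liminf u_m$, which proves (3).

The function $I$ is a supremum of continuous affine functions, one of which ($Q=0$) is zero. So it is convex, lower semicontinuous and nonnegative.

Let $A\neq\emptyset$ and $r<\inf_A I$. By the definition of $I$, the open half-spaces $\{z:\langle z,Q\rangle>\Lambda(Q)+r\}$, $Q\in M(X)$, cover the compact set $A$. Choose a finite subcover, given by $Q_1,\dots,Q_s$. By Markov's inequality and (3),

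$$P\{Z_n\in A\}\le\sum_{j=1}^s e^{-n(\Lambda(Q_j)+r)}\,E\,e^{n\langle Z_n,Q_j\rangle}=e^{-nr+o(n)}.$$

Letting $r\uparrow\inf_A I$ yields (4). ∎

We return to the functions (1) and (2), and put

$$\zeta_i=f(\cdot,\xi_i)-F,\qquad A_\varepsilon=\{z\in K:\|z\|\ge\varepsilon\}.$$

The map $y\mapsto f(\cdot,y)$ is measurable, because the Borel sets of the separable space $C(X)$ are generated by point evaluations. So $\{\zeta_i\}$ inherits stationarity and (H-1) from $\{\xi_i\}$. From now on $\Lambda$ and $I$ refer to this sequence.

**Theorem 2.** *Suppose that $\{\xi_i\}$ is strictly stationary and satisfies (H-1), and that $f(\cdot,y)-F\in K$ for all $y\in Y$, where $K\subset C(X)$ is convex and compact. Then for every $\varepsilon>0$*

$$\limsup_{n\to\infty}\frac1n\ln P\left\{\left|\min_X F-\min_X F_n\right|\ge\varepsilon\right\}\le-\inf_{A_\varepsilon}I. \tag{5}$$

*Suppose also that $\psi$ is a condition function for $F$ at $x^*$ with constant $\rho$, and let $x_n$ be a measurable minimizer of $F_n$ on the set $B$ of Definition 1. Then*

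$$\limsup_{n\to\infty}\frac1n\ln P\{\psi(\|x_n-x^*\|)\ge2\varepsilon\}\le-\inf_{A_\varepsilon}I. \tag{6}$$

*Moreover, for every $\delta\ge0$ with $\psi(\delta)\ge2\varepsilon$, in particular for $\delta=\psi^{-1}(2\varepsilon)$ whenever this value is defined,*

$$\limsup_{n\to\infty}\frac1n\ln P\{\|x_n-x^*\|\ge\delta\}\le-\inf_{A_\varepsilon}I. \tag{7}$$

*Proof.* Here $Z_n=F_n-F$, and $Z_n\in K$ by convexity. The set $A_\varepsilon$ is closed, so by (4) it suffices to show that each of the three events implies $\|Z_n\|\ge\varepsilon$.

For (5), take minima in $F-\|Z_n\|\le F_n\le F+\|Z_n\|$ to get

$$\left|\min_X F-\min_X F_n\right|\le\|Z_n\|.$$

For (6), Definition 1 and the inequality $F_n(x_n)\le F_n(x^*)$ give

$$\psi(\|x_n-x^*\|)\le F(x_n)-F(x^*)\le Z_n(x^*)-Z_n(x_n)\le2\|Z_n\|.$$

Finally, the event in (7) is contained in the event in (6), since $\psi$ is nondecreasing. ∎

Theorems 1 and 2 contain Theorems 3 and 4 of [1], with the same rate function. Ergodicity, uniqueness of $x^*$, smallness of $\varepsilon$ and convexity of $\psi$, which are assumed there, were not used.

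**Remark.** The right-hand sides of (5)–(7) are strictly negative, so the probabilities do decay exponentially. This is not needed above, but it follows quickly by Hoeffding's splitting into residue classes [8]. Let $c>0$ bound $\|z\|$ on $K$. Fix $l>l_0$, $x\in X$ and $t\in\mathbb R$, and write $\alpha=\alpha(l)$. For $n=pl$ with $p\ge2$, we have $nZ_n(x)=T_1+\dots+T_l$, where $T_k=\sum_{j=0}^{p-1}\zeta_{k+jl}(x)$. Since $\zeta_0(x)$ is centered and bounded by $c$, we have $Ee^{v\zeta_0(x)}\le\cosh(vc)\le e^{v^2c^2/2}$ for all real $v$. Convexity of the exponential and (H-1) now give

$$E\,e^{tnZ_n(x)}\le\frac1l\sum_{k=1}^l E\,e^{tlT_k}\le\left(E\,e^{\alpha tl\zeta_0(x)}\right)^{p/\alpha}\le e^{nl\alpha c^2t^2/2}.$$

Taking for $Q$ the mass $t$ at the point $x$, we get $I(z)\ge tz(x)-l\alpha c^2t^2/2$. Maximizing over $t$ and $x$ yields

$$\inf_{A_\varepsilon}I\ge\frac{\varepsilon^2}{2l\,\alpha(l)\,c^2}>0.$$

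## Bibliography

1. Knopov, P.S. and Kasitskaya, E.J., *On large deviations in estimation problem with dependent observations*, Theory of Stochastic Processes 11 (27), no. 3–4, 97–103, 2005.
2. Knopov, P., Ermolieva, T. and Kasitskaya, E., *On the consistency and large deviations of the method of empirical means in stochastic programming problems*, in: Theory, Algorithms, and Experiments in Applied Optimization (B. Goldengorin, ed.), Springer, Cham, 151–170, 2025.
3. Raquépas, R., *A gapped generalization of Kingman's subadditive ergodic theorem*, arXiv:2211.13134, 2022.
4. Deuschel, J.-D. and Stroock, D.W., *Large Deviations*, Academic Press, Boston, 1989.
5. Dembo, A. and Zeitouni, O., *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.
6. Kaniovski, Yu.M., King, A.J. and Wets, R.J-B., *Probabilistic bounds (via large deviations) for the solutions of stochastic programming problems*, Ann. Oper. Res. 56, 189–208, 1995.
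7. Chiyonobu, T. and Kusuoka, S., *The large deviation principle for hypermixing processes*, Probab. Theory Related Fields 78, 627–649, 1988.
8. Hoeffding, W., *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58, 13–30, 1963.
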